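# A Short Analysis of Greedy Algorithms for Scheduling Deadline-Sensitive Parallel Tasks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deciding which batch jobs to run on a shared cluster is a basic scheduling problem. In the model studied here, tasks with values, demands, deadlines and parallelism bounds compete for $C$ machines, and only completed tasks earn their value. The main theorem of Loiseau and Wu says that a greedy algorithm, taking tasks in order of value per unit of demand, is an $r$-approximation whenever its schedule has two structural features.

We prove this theorem with one counting inequality and a summation by parts. For slackness $s$ and parallelism bounds at most $k\le C$, the same inequality yields the known guarantees $\frac{s-1}{s}$ for GreedyRLM and $\min\{\frac{s-1}{s},\frac{C-k+1}{C}\}$ for GreedyRTL. It also yields $\frac{s-1}{s}$ for the greedy algorithm with an exact feasibility test. All proofs are self-contained and use neither linear programming nor flows.

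## 1. INTRODUCTION

### 1.1 Background and Motivation

A batch job in a cloud can often run on a varying number of machines, provided that it finishes on time. Jain et al. [4] studied how to maximize the total value of such jobs, called the social welfare. They designed the algorithm GreedyRTL and obtained the guarantee $\frac{C-k}{C}\cdot\frac{s-1}{s}$ by dual fitting. Here $k$ is the largest parallelism bound, and the slackness $s$ is the smallest ratio of a task's deadline to its minimal execution time.

Loiseau and Wu [1] replaced dual fitting with a structural result, their Theorem 1. It gave them a better bound for GreedyRTL and a new algorithm, GreedyRLM. Their proof builds a relaxed instance for each phase of the algorithm and splits its optimum over time intervals. It then determines an optimal schedule on each interval and cuts the greedy schedule into areas that pay for these optima [1, Lemmas 2–5]. This paper shows that none of these steps is needed.

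### 1.2 Our Results

Our approach is to compare amounts of work, one prefix of the greedy order at a time. Each prefix needs only one division of the time axis, and different prefixes can be treated independently. Values enter only in a final summation.

**Result (i): the main theorem.** We prove Theorem 1 of [1] for an arbitrary acceptance rule, with the same ratio and no additional hypothesis (Section 3.3).

**Result (ii): the two algorithms.** For $k\le C$, we derive the guarantees of [1] for GreedyRTL and GreedyRLM themselves (Section 3.4). One lemma about inserting a task replaces the chain of lemmas in the appendix of [1].

**Result (iii): exact admission.** We give a one-paragraph proof of the feasibility criterion, which is equivalent to the boundary condition of [1]. For $k\le C$, it follows that accepting a task exactly when the enlarged set is feasible achieves $\frac{s-1}{s}$ (Section 4). In [1], this ratio is shown to be an upper limit for that rule and is attained with a different rule.

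### 1.3 Related Work

The closest work is [1], and all numbered comparisons refer to it. Its later versions [2] are organized around the boundary condition. Guo and Shen [3] prove a similar feasibility condition by linear programming and study a greedy algorithm with a different task order.

Several of our ingredients are borrowed. The idea of a threshold slot, with high utilization before it and work pushed toward the deadlines after it, comes from [4] and [1]. The work that a task is forced to do by a given time goes back to Horn [5] for sequential tasks, and its complement is the quantity $\lambda_m$ of [1]. Comparing prefixes and summing by parts is the classical analysis of the greedy algorithm on independence systems [6, 7]. The unit moves of Section 4.1 resemble those in [1, 4] and in Krause's proof of the Gale–Ryser theorem [8]. Our contribution is to combine forced work with prefix comparison in Lemma 2, and to derive the shorter proofs from it.

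## 2. PRELIMINARIES

### 2.1 Problem Description and Model

We have $C$ identical machines and tasks $T_1,\dots,T_n$. Task $T_i$ has a value $v_i\ge0$ and three positive integers: a demand $D_i$, a deadline $d_i$ and a parallelism bound $k_i$. The time slots are $1,\dots,T$, where $T=\max_i d_i$. Intervals are sets of slots.

An *allocation* of $T_i$ assigns it $y_i(t)\in\{0,\dots,k_i\}$ machines in each slot $t$, with $y_i(t)=0$ for $t>d_i$ and $\sum_t y_i(t)=D_i$. Write $Y_i(\theta)=\sum_{t\le\theta}y_i(t)$. The load of slot $t$ is $W(t)=\sum_i y_i(t)$, and its free capacity is $\overline W(t)=C-W(t)$.

A set of tasks is *feasible* if its members have allocations with all loads at most $C$. We write $v(\mathcal S)$ and $D(\mathcal S)$ for the total value and demand of a set $\mathcal S$, and we fix a feasible set $\mathcal O$ of maximum value. A feasible set $\mathcal A$ is an *$r$-approximation* if $v(\mathcal A)\ge r\,v(\mathcal O)$. Throughout, $0\le r\le1$.

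Put $k=\max_i k_i$ and $s=\min_i d_i/\lceil D_i/k_i\rceil$. As in [1], $s\ge 1$. By definition,

$$D_i/k_i\le d_i/s\qquad\text{for all } i. \tag{1}$$

### 2.2 Connection with the Knapsack Problem

As for the greedy knapsack algorithm, number the tasks so that the marginal values $v_i'=v_i/D_i$ are non-increasing. Set $v'_{n+1}=0$ and $\mathcal P_p=\{T_1,\dots,T_p\}$. Since $v_i'=\sum_{p=i}^n(v_p'-v_{p+1}')$, every set $\mathcal S$ satisfies

$$v(\mathcal S)=\sum_{p=1}^n (v'_p-v'_{p+1})\,D(\mathcal S\cap\mathcal P_p). \tag{2}$$

The coefficients in this sum are non-negative.

### 2.3 Core Definition

Write $x^+=\max\{x,0\}$.

**Definition 1.** For an integer $\theta\ge0$, the *forced work* of $T_i$ by time $\theta$ is

$$F_i(\theta)=\bigl(D_i-k_i(d_i-\theta)^+\bigr)^+ .$$

For a set $\mathcal S$, put $F_{\mathcal S}(\theta)=\sum_{T_i\in\mathcal S}F_i(\theta)$. An allocation $y_i$ is *deferred at $\theta$* if $Y_i(\theta)=0$, or if $y_i(t)=k_i$ for all $t\in(\theta,d_i]$.

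At most $k_i(d_i-\theta)^+$ units of $T_i$ can be executed after slot $\theta$. Hence every allocation satisfies

$$Y_i(\theta)\ge F_i(\theta),\quad\text{with equality if $y_i$ is deferred at $\theta$.} \tag{3}$$

The quantity $F_{\mathcal S}(\theta)$ does not depend on any schedule, and it is non-decreasing in both $\mathcal S$ and $\theta$.

## 3. GREEDY ALGORITHMS

In this section, we state and prove the main theorem, and then analyze GreedyRTL and GreedyRLM.

### 3.1 Notation

*Greedy* denotes any algorithm that examines $T_1,\dots,T_n$ in order, accepts or rejects each task permanently, and ends with a feasible schedule $y$ for the accepted set $\mathcal A$.

Divide the task sequence into alternating runs of accepted and rejected tasks $\mathcal A_1,\mathcal R_1,\dots,\mathcal A_K,\mathcal R_K$, where the first and last runs may be empty. Put $\mathcal B_m=\mathcal A_1\cup\dots\cup\mathcal A_m$. *Thresholds* are integers

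$$0\le t_1\le\dots\le t_K\le t_{K+1}=T$$

such that every task in $\mathcal R_1\cup\dots\cup\mathcal R_m$ has deadline at most $t_m$.

### 3.2 Features of Resource Allocation

The two hypotheses of [1] concern the final schedule $y$, and are required for every $m=1,\dots,K$.

**Feature 1.** $\sum_{T_i\in\mathcal B_m}Y_i(t_m)\ge rCt_m$.

**Feature 2.** Each $T_i\in\mathcal B_m$ has $Y_i(t_m)=0$, or has $y_i(t)=k_i$ for all $t\in(t_m,\min\{t_{m+1},d_i\}]$.

In [1], Feature 2 is phrased as optimal utilization of $(t_m,t_{m+1}]$ by the tasks of $\mathcal B_m$ truncated at $t_{m+1}$. The two alternatives above are the two cases of [1, Definition 2]: the truncated task is executed entirely inside the interval, or it runs there at full parallelism.

### 3.3 The Main Theorem

**Theorem 1** (Loiseau and Wu). *If the schedule produced by Greedy has Features 1 and 2, then $\mathcal A$ is an $r$-approximation.*

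Call an integer $\theta$ a *witness* for a rejected task $T_j$ if

$$\theta\ge d_j\qquad\text{and}\qquad F_{\mathcal A\cap\mathcal P_j}(\theta)\ge rC\theta .$$

In words, the tasks accepted before $T_j$ are forced to fill a fraction $r$ of an initial interval that contains its deadline.

**Lemma 2.** *If every rejected task has a witness, then $\mathcal A$ is an $r$-approximation.*

**Proof.** Fix $p$ and let $\mathcal B=\mathcal A\cap\mathcal P_p$. By (2), it suffices to show that $rD(\mathcal O\cap\mathcal P_p)\le D(\mathcal B)$. This is clear if $\mathcal P_p$ contains no rejected task. Otherwise, take a rejected task of $\mathcal P_p$ with the largest deadline, and let $\theta$ be its witness. Then $rC\theta\le F_{\mathcal B}(\theta)$.

Consider a feasible schedule of $\mathcal O\cap\mathcal P_p$. It executes at most $C\theta$ units up to slot $\theta$. After that slot it can run only tasks of $\mathcal B$, so by (3) it executes at most $D(\mathcal B)-F_{\mathcal B}(\theta)$ further units. Therefore

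$$rD(\mathcal O\cap\mathcal P_p)\le rC\theta+r\bigl(D(\mathcal B)-F_{\mathcal B}(\theta)\bigr)\le D(\mathcal B). \tag{4}$$

∎

**Proof of Theorem 1.** We claim that every $T_i\in\mathcal B_m$ is deferred at $t_m$. Suppose that $Y_i(t_m)>0$. For each $l=m,\dots,K$, we then have $T_i\in\mathcal B_l$ and $Y_i(t_l)>0$, so Feature 2 gives $y_i=k_i$ on $(t_l,\min\{t_{l+1},d_i\}]$. These intervals cover $(t_m,d_i]$, which proves the claim.

By (3), Feature 1 now reads $F_{\mathcal B_m}(t_m)\ge rCt_m$. Thus $t_m$ is a witness for every task of $\mathcal R_m$, and Lemma 2 applies. ∎

**Remark.** The proof in [1] uses the ordering $t_1\le\dots\le t_K$ tacitly. The theorem also holds without it. For $T_j\in\mathcal R_m$, take $\theta=\min_{l\ge m}t_l\ge d_j$ and $\mathcal B=\mathcal B_m$. The argument above shows that the tasks of $\mathcal B$ are deferred at $\theta$. Hence $C\theta-F_{\mathcal B}(\theta)$ is the capacity they leave unused in $[1,\theta]\subseteq[1,t_m]$. Two uses of Feature 1 give

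$$r\bigl(C\theta-F_{\mathcal B}(\theta)\bigr)\le r(1-r)Ct_m\le(1-r)D(\mathcal B).$$

The inequality between the outer terms persists when $\mathcal B$ grows, and it is exactly the last step of (4).

### 3.4 Analysis of GreedyRTL and GreedyRLM

In this subsection we assume $k\le C$, as the utilization estimates of [1] also do. Some such assumption is necessary. Take $C=1$ and two tasks with $k_i=d_i=N$, demands $1$ and $N$, and values $2$ and $N$. Then $s=N$, but accepting the first task excludes the second.

#### 3.4.1 The algorithms

Let $q=k$ for GreedyRTL and $q=1$ for GreedyRLM. Call a slot $t$ *open* if $\overline W(t)\ge q$. We add a slot $T+1$, which is always empty and hence open. Both algorithms accept $T_i$ exactly when the current schedule satisfies

$$\sum_{t\le d_i}\min\{k_i,\overline W(t)\}\ge D_i . \tag{5}$$

Both keep a threshold $h$, initially $0$. After a rejection, $h$ is reset so that $h+1$ is the first open slot after the largest deadline rejected so far.

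An accepted task $T_i$ is inserted by one of the procedures below, in which previously accepted tasks are called *older*. Note that if $t'<t$ and $y_l(t)>y_l(t')$, then moving one unit of $T_l$ from $t$ to $t'$ respects its deadline and its parallelism bound.

**Insertion in GreedyRTL.** For $t=d_i,\dots,1$, do the following.

1. Let $\Delta$ be the minimum of $k_i$ and the unallocated demand of $T_i$.
2. While $\overline W(t)<\Delta$ and $(h,t)$ contains an open slot, let $t'$ be the latest such slot. Choose an older $T_l$ with $y_l(t)>y_l(t')$. Move its units from $t$ to $t'$, one at a time, as long as $\overline W(t)<\Delta$ and $y_l(t)>y_l(t')$.
3. Set $y_i(t)=\min\{\Delta,\overline W(t)\}$.

**Insertion in GreedyRLM.** Here $e$ always denotes the earliest slot currently used by $T_i$.

1. For $t=d_i,\dots,1$, set $y_i(t)$ to the minimum of $k_i$, $\overline W(t)$ and the unallocated demand of $T_i$.
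2. For $t=d_i,\dots,1$, repeat the following *exchange* while $y_i(t)<k_i$ and $(\max\{e,h\},t)$ contains an open slot. Let $t'$ be the latest such slot, and choose an older $T_l$ with $y_l(t)>y_l(t')$. Move one unit of $T_l$ from $t$ to $t'$, and one unit of $T_i$ from $e$ to $t$.

The pseudocode of [1] moves the units of $T_i$ into $t$ together at the end of the loop, and deducts the pending units in its stopping test. The outcome is the same, because the pending units lie in slots at most $e$, while the loop searches only slots after $e$.

#### 3.4.2 The guarantees

**Lemma 3.** *In both algorithms, each insertion is well defined and produces a feasible schedule. If slot $u$ is open after the insertion of $T_i$, then:*

- *(a) no older work was moved between $[1,u-1]$ and $[u,T]$;*
- *(b) $u$ was open before the insertion;*
- *(c) if $u>h$, then $y_i$ is deferred at $u-1$.*

**Proof.** Older work moves only to earlier slots. So (a) implies that none of it left $u$, which gives (b). We prove the other assertions for each algorithm.

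*GreedyRTL.* When $t'$ is chosen, $\overline W(t)<\Delta\le k\le\overline W(t')$, and $T_i$ does not yet use either slot. So $T_l$ exists, and $t'$ has room for the at most $\Delta$ units moved. The unallocated demand never exceeds $\sum_{\tau\le t}\min\{k_i,\overline W(\tau)\}$. Indeed, this holds initially by (5). A move raises the term of $t$ by one and lowers that of $t'$ by at most one. Step 3 either completes $T_i$ or allocates the whole term of $t$. Thus $T_i$ is completed.

A slot that loses work in step 2 is filled in step 3 and is not changed again. So $u$ never lost work and was open throughout. By the choice of $t'$, no move jumped over $u$ either, which proves (a). If $u>h$, step 2 ends with $\overline W(t)\ge\Delta$ for every $t\in[u,d_i]$, because $u$ is open. Each of these slots therefore receives $k_i$ units or all the remaining demand, which proves (c).

*GreedyRLM.* Step 1 completes $T_i$ by (5), and it leaves $y_i=k_i$ in every open slot of $(e,d_i]$. Exchanges preserve this property, since they lower $y_i$ and the load only at $e$, and $e$ never decreases. At an exchange, therefore, $t$ is full, $t'$ is not full, and $y_i(t)<k_i=y_i(t')$. The older tasks thus have more work at $t$ than at $t'$, so $T_l$ exists and the exchange keeps the schedule feasible.

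After an exchange, all slots in $(t',t]$ are full. They stay full: inductively, each later exchange has its destination at or before $t'$, and lowers the load only before that destination. Hence $u\notin(t',t]$ for every exchange, which proves (a).

For (c), suppose that $u>h$ and that $T_i$ ends with some work before $u$. Then $e<u$ throughout step 2, so the load of $u$ never fell and $u$ was always open. If $u\le d_i$, this gives $y_i(u)=k_i$. For $t\in(u,d_i]$, the open slot $u$ keeps the loop running until $y_i(t)=k_i$. These values are not lowered later, since $e<u$. ∎

**Proposition 4.** *If $k\le C$, then GreedyRLM gives an $\frac{s-1}{s}$-approximation and GreedyRTL gives a $\min\{\frac{s-1}{s},\frac{C-k+1}{C}\}$-approximation.*

**Proof.** Put $r=\min\{\frac{s-1}{s},\frac{C-q+1}{C}\}$. By Lemma 2, it suffices to find a witness for each rejected task $T_j$. We may assume that $d_j$ is the largest deadline rejected so far, since otherwise an earlier witness serves. Consider the schedule at the moment $T_j$ is rejected, and let $\theta+1$ be the first open slot after $d_j$.

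By Lemma 3(b), slot $\theta+1$ was open before and after every earlier insertion. It is later than every rejected deadline, so it has always exceeded $h$. By Lemma 3(c) and (3), each accepted task had $Y_i(\theta)=F_i(\theta)$ when it was inserted. By Lemma 3(a), this still holds. Thus

$$F_{\mathcal A\cap\mathcal P_j}(\theta)=\sum_{t\le\theta}W(t).$$

No slot in $(d_j,\theta]$ is open, so each has load at least $C-q+1\ge rC$. For the earlier slots, the bound $k_j\le C$, the failure of (5), and (1) give

$$\sum_{t\le d_j}\overline W(t)\le\frac C{k_j}\sum_{t\le d_j}\min\{k_j,\overline W(t)\}<\frac{CD_j}{k_j}\le\frac{Cd_j}{s}.$$

Their average load is therefore also at least $rC$, and $\theta$ is a witness. ∎

## 4. MORE APPLICATIONS

In this section, we show that forced work also characterizes feasibility. This gives an even more direct route to the ratio $\frac{s-1}{s}$, independent of Section 3.4.

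### 4.1 Boundary Condition

**Proposition 5.** *A set $\mathcal S$ is feasible if and only if $F_{\mathcal S}(u)\le Cu$ for $u=0,\dots,T$.*

**Proof.** Necessity follows from (3). For sufficiency, start from the allocations $y_i(t)=F_i(t)-F_i(t-1)$, which may overload some slots. We maintain the inequalities $\sum_{\tau\le u}W(\tau)\le Cu$, which hold initially by hypothesis. If $W(t)>C$, the inequality for $u=t$ gives a slot $t'<t$ with $W(t')<C$. Take the latest such slot. Some task has more work at $t$ than at $t'$; move one of its units from $t$ to $t'$. Only the partial sums with $t'\le u<t$ increase. Before the move, each of them was at most $Cu-1$, because $(u,t]$ carried more than $C(t-u)$ units. So the inequalities are preserved, while the total overload $\sum_\tau(W(\tau)-C)^+$ drops by one. After at most $D(\mathcal S)$ moves, the schedule is feasible. ∎

To compare this with [1], let $\tau_0=0$ and let $\tau_1<\dots<\tau_L$ be the distinct deadlines. In our notation, the boundary condition of [1] requires $\mu_m\le C\tau_m$ for $0\le m<L$, where $\mu_L=D(\mathcal S)$ and

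$$\mu_m=\max\{F_{\mathcal S}(\tau_m),\ \mu_{m+1}-C(\tau_{m+1}-\tau_m)\}.$$

Unrolling the recursion gives $\mu_m-C\tau_m=\max_{l\ge m}\bigl(F_{\mathcal S}(\tau_l)-C\tau_l\bigr)$. Since $F_{\mathcal S}$ is convex on each $[\tau_l,\tau_{l+1}]$, the two conditions are equivalent. In particular, the least number of machines on which a nonempty set $\mathcal S$ is feasible is $\max_{1\le l\le L}\lceil F_{\mathcal S}(\tau_l)/\tau_l\rceil$.

### 4.2 Best Possible Greedy Algorithm

The class GREEDY of [1] consists of the greedy algorithms that accept a task exactly when it forms a feasible set together with those already accepted.

**Proposition 6.** *If $k\le C$, every algorithm in GREEDY gives an $\frac{s-1}{s}$-approximation.*

**Proof.** Let $T_j$ be rejected, and put $\mathcal B=\mathcal A\cap\mathcal P_j$. By Proposition 5, some $t$ satisfies $F_{\mathcal B}(t)+F_j(t)>Ct$. Since $\mathcal B$ is feasible, $F_j(t)>0$. Put $\theta=\max\{t,d_j\}$. By (1) and $k_j\le C$,

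$$F_j(t)=k_j\bigl(D_j/k_j-(\theta-t)\bigr)\le C\bigl(\theta/s-\theta+t\bigr).$$

Hence $F_{\mathcal B}(\theta)\ge F_{\mathcal B}(t)>Ct-F_j(t)\ge\frac{s-1}{s}C\theta$. So $\theta$ is a witness, and Lemma 2 applies. ∎

The example of [1, Proposition 9] shows that this bound is tight for the class. Fix $\sigma>1$, take a large integer $\ell$, and put $b=\lceil\sigma\ell\rceil$ and $a=b-\ell+1$. Let every parallelism bound be $1$. Take $Ca$ tasks with demand $1$, deadline $a$ and value $1+1/\ell$, and $C$ tasks with demand $\ell$, deadline $b$ and value $\ell$. GREEDY accepts only the first kind and earns $(1+1/\ell)Ca$, whereas filling all $b$ slots earns at least $Cb$. As $\ell\to\infty$, the slackness tends to $\sigma$ and the ratio of these two amounts tends to $\frac{\sigma-1}{\sigma}$.

## 5. CONCLUDING REMARKS

The main theorem of [1] and the guarantees of all three greedy algorithms follow from the same fact: at each rejection, the accepted tasks are already forced to fill a fraction $r$ of an initial interval containing the rejected deadline. Forced work depends only on the set of tasks, so this remains true however the schedule is rearranged afterwards.

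Our argument uses the assumption that all tasks are available from the first slot. With release times, initial intervals no longer characterize feasibility, and it would be interesting to find the right notion of witness for that model.

## 6. REFERENCES

[1] P. Loiseau and X. Wu. "Greedy and dynamic programming algorithms for scheduling deadline-sensitive parallel tasks." Early version of arXiv:1501.04343, 2015.

[2] X. Wu and P. Loiseau. "Algorithms for scheduling deadline-sensitive malleable tasks." 53rd Allerton Conference on Communication, Control, and Computing, 2015. Journal version in Operations Research Forum, 2024. See also the later versions of arXiv:1501.04343.

[3] L. Guo and H. Shen. "Efficient approximation algorithms for the bounded flexible scheduling problem in clouds." IEEE Transactions on Parallel and Distributed Systems 28.12 (2017): 3511–3520.

[4] N. Jain, I. Menache, J. Naor, and J. Yaniv. "Near-optimal scheduling mechanisms for deadline-sensitive jobs in large computing clusters." ACM SPAA, 2012, pp. 255–266.

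[5] W. A. Horn. "Some simple scheduling algorithms." Naval Research Logistics Quarterly 21 (1974): 177–185.

[6] T. A. Jenkyns. "The efficacy of the 'greedy' algorithm." 7th Southeastern Conference on Combinatorics, Graph Theory and Computing, 1976, pp. 341–350.

[7] B. Korte and D. Hausmann. "An analysis of the greedy heuristic for independence systems." Annals of Discrete Mathematics 2 (1978): 65–74.

[8] M. Krause. "A simple proof of the Gale–Ryser theorem." American Mathematical Monthly 103 (1996): 335–337.
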